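\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Follow the Perturbed Leader: Optimism without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret of Optimistic Follow the Perturbed Leader (OFTPL). Suggala and Netrapalli bounded it by the errors of the learner's guesses minus a term that measures how far the guesses move the predictions. This negative term is what gives fast rates in minimax games. Their proof constructs a regularizer by Fenchel duality, shows that it is strongly convex, and then analyzes the regularized algorithm. We prove the same bound, with the same constants and in every norm, by adding three inequalities for one explicit potential. No regularizer appears, and a single argument covers both convex and nonconvex losses. We also give short proofs of the two stability estimates needed in applications, and recover the convergence rates for smooth minimax games.
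\end{abstract}

\section{Introduction}

An online learner repeatedly commits to an action and then sees the loss function it must pay. Its regret is the amount by which its total loss exceeds that of the best fixed action. Follow the Perturbed Leader (FTPL)~\cite{KV} keeps the regret small by minimizing a randomly perturbed sum of the past losses, so it needs only an optimization oracle. Its optimistic variant, OFTPL, adds a guess of the next loss to that sum.

The main theorem of Suggala and Netrapalli~\cite[Theorem 4.1]{SN} bounds the regret of OFTPL whenever its mean prediction is a Lipschitz function of the cumulative loss. The proof converts OFTPL into optimistic Follow the Regularized Leader (FTRL). It differentiates a smoothed support function, takes the Fenchel conjugate as a regularizer, locates the domain of the conjugate and inverts its subdifferential. It then applies the duality between smoothness and strong convexity, followed by two Bregman identities. For nonconvex losses, substitutes for these steps are developed over probability measures and the regret calculation is repeated.

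In this work, we show that the conversion is unnecessary. We track the expected amount by which a fixed comparator trails the perturbed leader. In each round we bound the change in this quantity along a path with three legs, one of whose corners is free. Choosing that corner well produces the negative term, with the constant of~\cite{SN}. The whole proof of the main theorem is in Appendices~\ref{app:potential} and~\ref{app:main}. Its tools are the definition of a minimizer, a Riemann sum, Jensen's inequality and the variance of an average.

The nonconvex theorem of~\cite{SN} follows from the same inequality by taking expectations. To make the applications self-contained as well, we verify stability for uniform and exponential perturbations and deduce the rates for minimax games. The main theorem does not depend on this additional material.

\section{Preliminaries and Background Material}
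\label{sec:bg}

\paragraph{Online Learning.}
In round $t$ the learner picks $x_t$ in a compact set $\cX\subseteq\R^d$, while an adversary picks a loss $f_t:\cX\to\R$. The adversary may use the whole past, but not the learner's current random draws. Kalai and Vempala~\cite{KV} analyzed FTPL for linear losses. Hazan and Minasyan~\cite{HM} treated convex losses when the learner averages finitely many perturbed leaders. For nonconvex Lipschitz losses, $O(T^{1/2})$ regret was proved in~\cite{SN19}.

\paragraph{Online Learning with Optimism.}
Regret bounds in terms of guess errors, and the use of negative terms to cancel those errors in games, were developed for regularized algorithms by Rakhlin and Sridharan~\cite{RS1,RS2} and Syrgkanis et al.~\cite{SALS}. These results start from a strongly convex regularizer, so applying them to OFTPL still requires the conversion described above. We know of no proof of the full theorem of~\cite{SN} that avoids it.

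\paragraph{Potential Functions.}
Abernethy et al.~\cite{ALST} analyze FTPL without optimism by telescoping the expected perturbed optimum. Our potential is theirs, up to signs and an affine term. The closest optimistic arguments are those of Mhaisen et al.~\cite{MSPI} and Lugosi and Neu~\cite{LN}. The former expand a Gaussian potential around the guessed cumulative gradient in a caching problem. The latter analyze optimistic FTRL through the conjugate of its regularizer. Neither stated bound has the negative term. Potentials also drive recent analyses of specific optimistic rules on the simplex~\cite{Ha,SP}. Our free corner comes from the textbook proof that the gradient of a smooth convex function is co-coercive~\cite[Theorem 2.1.5]{Nes}. Thus the individual devices are known. Our contribution is to combine them into a direct proof of the full theorem from stability alone.

\paragraph{Notation.}
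We write $\ell_{1:t}=\ell_1+\dots+\ell_t$, with $\ell_{1:0}=0$, and use one notation for two settings.
\begin{itemize}
\item In the \emph{convex setting}, $\cX$ is convex and predictions are points of $\cX$, measured in a norm $\|\cdot\|$. Linear losses, guesses and perturbations are vectors in $\R^d$, measured in the dual norm $\|\cdot\|_*$. We put $\Psi_1=\sup_{v\ne0}\|v\|/\|v\|_2$ and $\Psi_2=\sup_{v\ne0}\|v\|_2/\|v\|$.
\item In the \emph{nonconvex setting}, predictions are probability measures on $\cX$, and a point stands for its point mass. Losses, guesses and perturbations lie in a vector space $\cF$ of measurable functions with a seminorm $\|\cdot\|_*$. We put $\ip{u}{P}=\E_{x\sim P}\,u(x)$ and define $\|P-Q\|$ by~\eqref{eq:norm} below. These are the quantities $\|\cdot\|_{\cF}$ and $\gamma_{\cF}(P,Q)$ of~\cite{SN}.
\end{itemize}
Let $D<\infty$ be the diameter of the set of predictions. In both settings, any two predictions $a,b$ satisfy
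\begin{equation}
\label{eq:norm}
\|a-b\|=\sup_{\|w\|_*\le1}\ip{w}{a-b},
\qquad\text{and hence}\qquad
|\ip{u}{a-b}|\le\|u\|_*\|a-b\|.
\end{equation}
As in~\cite{SN}, expectations involving the losses and guesses are assumed to exist.

\section{Potential view of Perturbation}

Let $z(u)$ be a minimizer of $\ip{u}{z}$ over $z\in\cX$, with ties broken by a fixed measurable rule.\footnote{The hypotheses of~\cite{SN} make $z(u-\sigma)$ almost surely unique, so under them every way of breaking ties gives the same iterates almost surely. Uniqueness is assumed outright in their nonconvex setting. In the convex setting they assume that $\sigma$ has a density. This suffices because each maximizer of a linear function is a subgradient of the support function of $\cX$, and a finite convex function on $\R^d$ is differentiable almost everywhere~\cite[Theorem 25.5]{Roc}. Our proofs do not use uniqueness.}
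For a random perturbation $\sigma$ with $\eta=\E\|\sigma\|_*<\infty$, let
\[
p(u)=\E_\sigma\, z(u-\sigma).
\]
This is the mean of the perturbed leader in the convex setting, and its law in the nonconvex setting.

\begin{defn}[Stability~\cite{SN}]
For $\beta>0$, the predictions are \emph{$\beta$-stable} if $\|p(u)-p(v)\|\le\beta\|u-v\|_*$ for all $u,v$.
\end{defn}

All our regret bounds come from the following deterministic inequality.

\begin{proposition}
\label{prop:main}
In either setting, assume $\beta$-stability. Given any losses $\ell_1,\dots,\ell_T$ and guesses $g_1,\dots,g_T$, put $p_t=p(\ell_{1:t-1}+g_t)$ and $\tilde p_{t-1}=p(\ell_{1:t-1})$. Then for every $x\in\cX$,
\[
\sum_{t=1}^T\ip{\ell_t}{p_t-x}\le \eta D+\frac\beta2\sum_{t=1}^T\|\ell_t-g_t\|_*^2-\frac1{2\beta}\sum_{t=1}^T\|p_t-\tilde p_{t-1}\|^2 .
\]
\end{proposition}

The proof, in Appendix~\ref{app:potential}, uses the potential $\Phi(u)=\E\max_{z\in\cX}\ip{u-\sigma}{x-z}$. When the cumulative loss moves from $s$ to $s+\ell$ and the guess is $g$, we follow the path
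\[
s\ \longrightarrow\ s+h\ \longrightarrow\ s+g\ \longrightarrow\ s+\ell,
\]
add one inequality for each leg, and optimize over $h$.

\section{Online Learning with OFTPL}

\begin{algorithm}[t]
\caption{OFTPL with $m$ samples per round~\cite{SN}}
\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Form a guess $g_t$ and draw fresh independent copies $\sigma_{t,1},\dots,\sigma_{t,m}$ of $\sigma$
\State Compute $x_{t,j}=z(\ell_{1:t-1}+g_t-\sigma_{t,j})$ for $j=1,\dots,m$
\State \emph{Convex setting:} play $x_t=\frac1m\sum_j x_{t,j}$, observe $f_t$, and set $\ell_t=\nabla f_t(x_t)$
\State \emph{Nonconvex setting:} play $x_t$ from the empirical law $P_t$ of the $x_{t,j}$, observe $f_t$, and set $\ell_t=f_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Online Convex Learning}

Write $\nabla_t=\nabla f_t(x_t)$. The conditional means of the prediction in round $t$, with the guess and without it, are
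\[
x_t^\infty=p(\nabla_{1:t-1}+g_t),\qquad \tilde x_{t-1}^\infty=p(\nabla_{1:t-1}).
\]
We can now state the main theorem.

\begin{theorem}[{\cite[Theorem 4.1]{SN}}]
\label{thm:cvx}
Let the predictions be $C\eta^{-1}$-stable. Let each $f_t$ be convex, with $\|\nabla f_t(x)-\nabla f_t(x')\|_*\le L\|x-x'\|^\alpha$ on $\cX$ for some $\alpha\in[0,1]$. Then Algorithm~\ref{alg} satisfies
\begin{align*}
\sup_{x\in\cX}\E\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big)
&\le \eta D+\frac{C}{2\eta}\sum_{t=1}^T\E\|\nabla_t-g_t\|_*^2
-\frac{\eta}{2C}\sum_{t=1}^T\E\|x_t^\infty-\tilde x_{t-1}^\infty\|^2\\
&\quad+LT\left(\frac{\Psi_1\Psi_2D}{\sqrt m}\right)^{1+\alpha}.
\end{align*}
\end{theorem}

We do not need the assumptions of~\cite{SN} that $\sigma$ has a density and that $g_1=0$. The proof also allows the supremum to be moved inside the expectation. As an example, we recover the FTPL bound of~\cite{HM} in the form given in~\cite[Corollary 4.1]{SN}.

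\begin{corollary}
\label{cor:ball}
Use the Euclidean norm, and let $\sigma$ be uniform on the centered ball of radius $(1+1/d)\eta$. Then $\E\|\sigma\|_2=\eta$ and the predictions are $dD\eta^{-1}$-stable. If $g_t=0$ and the losses of Theorem~\ref{thm:cvx} have gradients of norm at most $G$, the expected regret is at most $\eta D+dDG^2T/(2\eta)+LT(D/\sqrt m)^{1+\alpha}$.
\end{corollary}

\subsection{Online Nonconvex Learning}

Here the conditional mean predictions are the measures $P_t^\infty=p(f_{1:t-1}+g_t)$ and $\tilde P_{t-1}^\infty=p(f_{1:t-1})$. The loss is linear in the measure, so sampling costs nothing in expectation.

\begin{theorem}[{\cite[Theorem 4.2]{SN}}]
\label{thm:ncvx}
In the nonconvex setting, let the predictions be $C\eta^{-1}$-stable. Then Algorithm~\ref{alg} satisfies
\[
\sup_{x\in\cX}\E\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big)
\le \eta D+\frac{C}{2\eta}\sum_{t=1}^T\E\|f_t-g_t\|_*^2
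-\frac{\eta}{2C}\sum_{t=1}^T\E\|P_t^\infty-\tilde P_{t-1}^\infty\|^2 .
\]
\end{theorem}

To apply this to Lipschitz losses, \cite{SN} imports a stability estimate with constant $125$ from~\cite{SN19}. That estimate controls the distance between two leaders that share a perturbation. Only the distance between their laws is needed here, and the potential bounds it directly.

\begin{corollary}
\label{cor:exp}
Let $\cF$ consist of the Lipschitz functions on $\cX$, and let $\|\cdot\|_*$ be the Lipschitz constant for $\|\cdot\|_1$. Let $\sigma(x)=\ip{\theta}{x}$, where the coordinates of $\theta$ are independent exponential variables of mean $\lambda$. Then $\eta\le\lambda(1+\log d)$ and the predictions are $2d^2D/\lambda$-stable. Thus Theorem~\ref{thm:ncvx} applies with $C/\eta=2d^2D/\lambda$.
\end{corollary}

\section{Minimax Games}

Consider $\min_{x\in\cX}\max_{y\in\cY}f(x,y)$, where $\cX,\cY\subseteq\R^d$ are compact. Following~\cite{SN}, both players run Algorithm~\ref{alg} with independent perturbations, the second on $-f$. At the start of round $t$, each draws a separate batch of $m$ perturbations and computes a provisional prediction with guess zero. Call these $\tilde x_{t-1},\tilde y_{t-1}$. The guesses are then $\nabla_xf(\tilde x_{t-1},\tilde y_{t-1})$ and $-\nabla_yf(\tilde x_{t-1},\tilde y_{t-1})$.\footnote{We use these guesses in every round, as in the statements of~\cite[Theorems 5.1 and 5.2]{SN}. The pseudocode there omits the guess in round one.} Call $f$ \emph{$L$-smooth} for a norm $\|\cdot\|$ on $\R^d$ if
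\[
\|\nabla_xf(x,y)-\nabla_xf(x',y')\|_*+\|\nabla_yf(x,y)-\nabla_yf(x',y')\|_*\le L\|x-x'\|+L\|y-y'\|.
\]

\begin{theorem}[{\cite[Theorem 5.1]{SN}}]
\label{thm:game}
Let $\cX,\cY$ be convex, with Euclidean diameters at most $D$. Let $f$ be convex-concave and $L$-smooth for $\|\cdot\|_2$. Use the perturbation of Corollary~\ref{cor:ball}, with $\eta=6dD(L+1)$ and $m=T$. Then the averages $\bar x,\bar y$ of the $T$ plays satisfy
\[
\sup_{x\in\cX,\,y\in\cY}\E\big[f(\bar x,y)-f(x,\bar y)\big]\le\frac{16\,dD^2(L+1)}{T}.
\]
\end{theorem}

Without convexity, we extend $f$ to measures by taking expectations. The players play their empirical laws $P_t,Q_t$ and receive the losses $f(\cdot,Q_t)$ and $-f(P_t,\cdot)$. Their guesses are $f(\cdot,\tilde Q_{t-1})$ and $-f(\tilde P_{t-1},\cdot)$, where $\tilde P_{t-1},\tilde Q_{t-1}$ are the provisional empirical laws. Bounds on derivatives are understood on the convex hulls of the domains, so that they imply Lipschitz bounds.

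\begin{theorem}[{cf.\ \cite[Theorem 5.2]{SN}}]
\label{thm:ngame}
Let $\cX,\cY$ have $\|\cdot\|_1$-diameters at most $D$. Let $f$ be $L$-smooth for $\|\cdot\|_1$, with all first partial derivatives in $[-G,G]$. Use the perturbation of Corollary~\ref{cor:exp}, with $\lambda=10d^2D(L+1)$ and $m=T$. Then the averages $\bar P,\bar Q$ of the $T$ plays satisfy
\[
\sup_{x\in\cX,\,y\in\cY}\E\big[f(\bar P,y)-f(x,\bar Q)\big]
=O\left(\frac{d^2D^2(L+1)\log(2d)}{T}+\min\left\{D^2L,\ \frac{dG^2\log(2T)}{(L+1)T}\right\}\right).
\]
\end{theorem}

In both theorems, a round consists of two batches of $O(T)$ oracle calls, and the calls within a batch can run in parallel.

\section{Conclusion}

We derived the regret bound of OFTPL, including its negative term, from three inequalities for the expected perturbed optimum. The argument uses only the pairing between losses and predictions, so passing from vectors to probability measures requires no extra work. Together with two direct stability estimates, it also gives self-contained proofs of the expected convergence rates of~\cite{SN} for smooth games.

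\appendix

\section{Potential view of Perturbation}
\label{app:potential}

\subsection{Proof of Proposition~\ref{prop:main}}

Fix $x\in\cX$ and let
\[
\Phi(u)=\E\max_{z\in\cX}\ip{u-\sigma}{x-z}.
\]
Taking $z=x$ shows that $\Phi\ge0$. By~\eqref{eq:norm}, $\Phi$ is finite and $\Phi(0)\le\eta D$.

\paragraph{Two bounds on an increment.}
The point $z(v-\sigma)$ attains the maximum in $\Phi(v)$ and is a candidate in $\Phi(u)$. Therefore
\begin{equation}
\label{eq:end}
\Phi(v)-\Phi(u)\le\ip{v-u}{x-p(v)}.
\end{equation}
Put $w=v-u$ and apply~\eqref{eq:end} to $n$ equal steps from $u$ to $v$, as in the usual proof of the descent lemma (also used in~\cite[Lemma C.2]{SN}). By stability,
\[
\Phi(v)-\Phi(u)\le\frac1n\sum_{k=1}^n\ip{w}{x-p(u+\tfrac kn w)}
\le\ip{w}{x-p(u)}+\beta\|w\|_*^2\sum_{k=1}^n\frac{k}{n^2}.
\]
Letting $n\to\infty$ gives
\begin{equation}
\label{eq:start}
\Phi(v)-\Phi(u)\le\ip{v-u}{x-p(u)}+\tfrac\beta2\|v-u\|_*^2 .
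\end{equation}

\paragraph{One round.}
Given $s,g,\ell$, put $a=p(s+g)$ and $b=p(s)$. For any $h$, inequalities \eqref{eq:start}, \eqref{eq:end} and \eqref{eq:start} give, in this order,
\begin{align*}
\Phi(s+h)-\Phi(s)&\le\ip{h}{x-b}+\tfrac\beta2\|h\|_*^2,\\
\Phi(s+g)-\Phi(s+h)&\le\ip{g-h}{x-a},\\
\Phi(s+\ell)-\Phi(s+g)&\le\ip{\ell-g}{x-a}+\tfrac\beta2\|\ell-g\|_*^2 .
\end{align*}
Add them. The remaining terms that contain $h$ are $\ip{h}{a-b}+\frac\beta2\|h\|_*^2$. Their infimum is at most $-\|a-b\|^2/(2\beta)$, as we see from~\eqref{eq:norm} by taking $h=-\beta^{-1}\|a-b\|\,w$ with $\|w\|_*\le1$. Hence
\begin{equation}
\label{eq:round}
\ip{\ell}{a-x}\le\Phi(s)-\Phi(s+\ell)+\frac\beta2\|\ell-g\|_*^2-\frac1{2\beta}\|a-b\|^2 .
\end{equation}

\paragraph{Summing over rounds.}
Apply~\eqref{eq:round} with $(s,g,\ell)=(\ell_{1:t-1},g_t,\ell_t)$ and sum over $t$. The potential terms telescope to $\Phi(0)-\Phi(\ell_{1:T})\le\eta D$. \qed

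\section{Online Convex Learning}

\subsection{Proof of Theorem~\ref{thm:cvx}}
\label{app:main}

Put $e_t=x_t-x_t^\infty$. By convexity,
\[
\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big)\le\sum_{t=1}^T\ip{\nabla_t}{x_t^\infty-x}+\sum_{t=1}^T\ip{\nabla_t}{e_t}.
\]
Proposition~\ref{prop:main}, with $\ell_t=\nabla_t$ and $\beta=C/\eta$, bounds the first sum on every sample path. Taking expectations gives the first three terms of the theorem.

\paragraph{Bounding the sampling error.}
This step follows~\cite{SN}. Let $\cH_t$ be generated by the earlier rounds together with $g_t$ and $f_t$. Given $\cH_t$, the vector $e_t$ is an average of $m$ independent centered vectors, each of Euclidean length at most $\Psi_2D$. Thus $\E\ip{\nabla f_t(x_t^\infty)}{e_t}=0$ and
\begin{equation}
\label{eq:var}
\E\|e_t\|^2\le\Psi_1^2\,\E\|e_t\|_2^2\le(\Psi_1\Psi_2D)^2/m .
\end{equation}
H\"older smoothness and Jensen's inequality now give
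\[
\E\ip{\nabla_t}{e_t}=\E\ip{\nabla f_t(x_t)-\nabla f_t(x_t^\infty)}{e_t}
\le L\,\E\|e_t\|^{1+\alpha}\le L\left(\frac{\Psi_1\Psi_2D}{\sqrt m}\right)^{1+\alpha}.
\]
Summing over $t$ gives the last term. \qed

\subsection{Proof of Corollary~\ref{cor:ball}}

With $r=(1+1/d)\eta$, polar coordinates give $\E\|\sigma\|_2=rd/(d+1)=\eta$. Let $\delta=\|u-v\|_2$. The vectors $u-\sigma$ and $v-\sigma$ are uniform on two balls of radius $r$. If $\delta<2r$, their intersection contains a ball of radius $r-\delta/2$. So the two laws can be coupled to agree with probability at least $(1-\delta/(2r))_+^d\ge1-d\delta/(2r)$. The corresponding leaders are always within distance $D$, whence $\|p(u)-p(v)\|_2\le dD\delta/\eta$. Apply Theorem~\ref{thm:cvx} with $C=dD$. \qed

\section{Online Nonconvex Learning}

\subsection{Proof of Theorem~\ref{thm:ncvx}}

Given the earlier rounds, $g_t$ and $f_t$, each $x_{t,j}$ has law $P_t^\infty$. So $\E f_t(x_t)=\E\ip{f_t}{P_t}=\E\ip{f_t}{P_t^\infty}$. Take expectations in Proposition~\ref{prop:main}, with $\ell_t=f_t$ and $\beta=C/\eta$. \qed

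\subsection{Proof of Corollary~\ref{cor:exp}}

Here $D$ is the $\|\cdot\|_1$-diameter of $\cX$, and $\eta\le\E\|\theta\|_\infty=\lambda\sum_{i=1}^d1/i\le\lambda(1+\log d)$.

For stability it suffices to prove~\eqref{eq:start} with $\beta=2d^2D/\lambda$. Indeed, \eqref{eq:end} always holds, the two inequalities imply~\eqref{eq:round}, and~\eqref{eq:round} with $\ell=0$ says that $\|p(s+g)-p(s)\|\le\beta\|g\|_*$.

Fix $u,w\in\cF$. Let $\psi(\theta)=\max_z\{\ip{\theta}{z}-u(z)\}$, and let $z^0=z(u-\sigma)$, which attains this maximum. From the definitions,
\[
\Phi(u+w)-\Phi(u)-\ip{w}{x-p(u)}=\E A,\qquad
A=\max_z\big\{\ip{\theta}{z}-u(z)+w(z^0)-w(z)\big\}-\psi(\theta).
\]
Put $c=d\|w\|_*$, so that $w(z^0)-w(z)\le\frac1d\sum_ic\,|z_i-z_i^0|$. The maximum of an average is at most the average of the maxima. Writing $\mathbf e_i$ for the coordinate vectors, we obtain
\[
A\le\frac1d\sum_{i=1}^d\max_{\pm}\big\{\psi(\theta\pm c\mathbf e_i)\mp cz_i^0-\psi(\theta)\big\}
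\le\frac1d\sum_{i=1}^d\big(\psi(\theta+c\mathbf e_i)+\psi(\theta-c\mathbf e_i)-2\psi(\theta)\big).
\]
The last step replaces a maximum of two numbers by their sum. Both are nonnegative, because $z^0$ is a candidate in $\psi(\theta\pm c\mathbf e_i)$.

Fix all coordinates of $\theta$ except the $i$th. Then $\psi$ becomes a convex function $\varphi$ of one variable, whose slopes lie in an interval of length $D$. The measure $d\varphi'$ therefore has mass at most $D$, and
\[
\int_\R\big(\varphi(r+c)+\varphi(r-c)-2\varphi(r)\big)\,dr
=\int_\R\int_\R(c-|r-\tau|)_+\,d\varphi'(\tau)\,dr\le c^2D .
\]
The integrand is nonnegative and $\theta_i$ has density at most $1/\lambda$. Hence $\E A\le c^2D/\lambda=\frac\beta2\|w\|_*^2$, which is~\eqref{eq:start}. \qed

\section{Convex-Concave Games}

\subsection{Proof of Theorem~\ref{thm:game}}

We cancel the guess errors against the negative terms, as in~\cite{RS2,SN}. By Corollary~\ref{cor:ball}, both players are $\beta$-stable with $\beta=1/(6(L+1))$. Let
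\[
\Delta_t=\E\|x_t^\infty-\tilde x_{t-1}^\infty\|_2^2+\E\|y_t^\infty-\tilde y_{t-1}^\infty\|_2^2 .
\]
The two squared guess errors in round $t$ add up to at most $L^2(\|x_t-\tilde x_{t-1}\|_2+\|y_t-\tilde y_{t-1}\|_2)^2$. Split each difference into a difference of conditional means and two sampling errors. By Cauchy--Schwarz and~\eqref{eq:var}, which also applies to the provisional predictions, the expectation is at most $6L^2(\Delta_t+4D^2/m)$.

By Theorem~\ref{thm:cvx}, the two regrets add up to at most
\[
2\eta D+\frac{(2L+12\beta L^2)D^2T}{m}+\Big(3\beta L^2-\frac1{2\beta}\Big)\sum_{t=1}^T\Delta_t\le16\,dD^2(L+1),
\]
since the coefficient of the last sum is negative. By Jensen's inequality, the left side of the theorem is at most the sum of the regrets divided by $T$. \qed

\section{Nonconvex-Nonconcave Games}

\subsection{Proof of Theorem~\ref{thm:ngame}}

We follow the cancellation and covering argument of~\cite{SN}, treating one coordinate at a time. By Corollary~\ref{cor:exp}, both players are $\beta$-stable with $\beta=1/(5(L+1))$. Each function $y\mapsto\partial_{x_i}f(x,y)$ is $L$-Lipschitz, so
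\begin{equation}
\label{eq:lip}
\|f(\cdot,Q)-f(\cdot,Q')\|_*\le\sup_{x\in\operatorname{conv}\cX}\max_i\big|\partial_{x_i}f(x,Q)-\partial_{x_i}f(x,Q')\big|\le L\|Q-Q'\|\le LD .
\end{equation}

\paragraph{Bounding the sampling error.}
Let $Q$ be the empirical law of $m$ independent draws from $Q'$. The function $Z_i(x)=\partial_{x_i}f(x,Q)-\partial_{x_i}f(x,Q')$ is $2L$-Lipschitz. By comparison of volumes, $\operatorname{conv}\cX$ has a $(D/\sqrt m)$-net $N$ with $|N|\le(1+2\sqrt m)^d$. Hoeffding's inequality gives $\Pr(|Z_i(x)|>r)\le2e^{-mr^2/(2G^2)}$ for each $x$ and $i$. Taking a union bound and integrating the tail, we get
\[
\E\max_{x\in N}\max_iZ_i(x)^2\le\frac{2G^2}{m}\big(1+\log(2d|N|)\big).
\]
Passing from the net to the whole set and using~\eqref{eq:lip}, we see that $\E\|f(\cdot,Q)-f(\cdot,Q')\|_*^2$ is at most
\[
V=\min\Big\{L^2D^2,\ \frac{4G^2}{m}\big(1+\log(2d)+d\log(1+2\sqrt m)\big)\Big\}+\frac{8L^2D^2}{m}.
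\]
The same bounds hold with the roles of the players exchanged.

\paragraph{Bounding the regret.}
Let $\Delta_t=\E\|P_t^\infty-\tilde P_{t-1}^\infty\|^2+\E\|Q_t^\infty-\tilde Q_{t-1}^\infty\|^2$. Split each guess error into a difference of conditional means and two sampling errors. By~\eqref{eq:lip} and the preceding bound, applied conditionally, the two expected squared guess errors add up to at most $3L^2\Delta_t+12V$. By Theorem~\ref{thm:ncvx}, the two regrets add up to at most
\[
2\lambda D(1+\log d)+6\beta VT+\Big(\frac{3\beta L^2}{2}-\frac1{2\beta}\Big)\sum_{t=1}^T\Delta_t .
\]
The coefficient of the last sum is negative. Divide by $T$ and substitute $\lambda=10d^2D(L+1)$ and $m=T$. \qed

\end{document}
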